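\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\const}{\mathrm{const}}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title[Characterization of queues by their losses]
{Characterization of generic $GI^X/GI^Y/1/n$ queues with rational
transforms by their losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $GI^X/GI^Y/1/n$ queues with partial rejection whose four
distributions have rational Laplace transforms of given orders, each
at least two. We prove that almost every such queue is determined
within this class, up to the unit of time, by the expected mass lost
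in a busy period as a function of the capacity $n$. If the class has
$d$ parameters, then $d+1$ generic capacities suffice. For ordinary
$GI/GI/1/n$ queues, the sequence of expected numbers of losses
determines both the interarrival and the service time distribution in
the same sense.
\end{abstract}
\maketitle

\section{Introduction}
\noindent A series of papers has examined what the losses in a busy
period say about a finite queue. Abramov \cite{A97} found that a
critically loaded $M/GI/1/n$ queue loses on average one customer per
busy period, whatever its capacity. Other proofs were given by Righter
\cite{Righter} and Wolff \cite{Wolff}, and batch Poisson input was
treated in \cite{A01}. Wolff also obtained inequalities for NBUE and
NWUE interarrival times. A converse is due to Pek\"oz, Righter and Xia
\cite{PRX}: among $GI/M/1/n$ queues, only those with Poisson input
have this property. Abramov \cite{A12} then considered
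$GI^X/GI^Y/1/n$ queues with real-valued batches and capacity, and with
NWUE interarrival times. From the hypothesis that the expected lost
mass equals the mean arrival batch for every $n$, he drew conclusions
about three distributions at once: the input is Poisson, the service
batch is constant, and the arrival batches are lattice.

These converses concern one particular function of $n$, a constant.
Here we ask how much of the system can be read from a general function
of $n$. For distributions with rational transforms, the answer is that
one can almost always read all of it. A single curve of expectations
determines four unknown distributions, with no ageing assumption.

When customers arrive and leave singly and one of the two time
distributions is exponential, classical recurrences link the losses
directly to the other distribution; see \cite{A10}. Direct problems
for finite and bulk queues with an exponential ingredient are solved,
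for example, in \cite{CGA,Dukhovny,KKV}. Work on identification
usually starts from an observed queueing process or from delays; see
\cite{Ross,BKV} and the bibliography \cite{ANP}. We know of no earlier
result that recovers even two non-exponential distributions from mean
losses.

As in \cite{A12}, the system is given by its capacity $n>0$ and four
independent sequences of independent identically distributed positive
variables: interarrival times $\tau_i$ with mean $a$, service times
$\chi_i$ with mean $b$, arriving masses $X_i$ and service masses
$Y_i$. We use partial rejection. An arrival changes the content $x$ to
$\min(x+X_i,n)$, and the excess is lost. A service completion changes
$x$ to $\max(x-Y_i,0)$. A busy period starts with an arrival to the
empty system and ends when the content returns to zero. Let $M_L$ be
the mass lost in it, including any loss from the first batch. We call
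$L(n)=\E M_L$ the \emph{loss curve}. By an \emph{ordinary queue} we
mean the case $X_i=Y_i=1$, $n=1,2,\ldots$. The loss curve does not
depend on the unit of time.

We assume that the four distributions (for an ordinary queue, the two
time distributions) have densities with rational transforms:
\begin{align*}
\alpha(s)&=\E e^{s\tau_1}=\frac{P_A(s)}{Q_A(s)},&
\beta(s)&=\E e^{-s\chi_1}=\frac{P_B(s)}{Q_B(s)},\\
\xi(\theta)&=\E e^{-\theta X_1}=\frac{P_X(\theta)}{Q_X(\theta)},&
\eta(\theta)&=\E e^{\theta Y_1}=\frac{P_Y(\theta)}{Q_Y(\theta)}.
\end{align*}
This includes all phase-type distributions on $(0,\infty)$. The eight
polynomials are normalized to equal 1 at zero, and each numerator has
lower degree than its denominator. The zeros of $Q_A,Q_Y$ lie in the
open right half-plane, and those of $Q_B,Q_X$ in the open left
half-plane. The degrees of $Q_A,Q_B,Q_X,Q_Y$ are denoted by
$m,p,k,l$. They are called the \emph{orders} when the fractions are in
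lowest terms.

For fixed $m,p,k,l$, let $\Omega$ be the set of coefficient vectors of
all such systems with $a=1$. Common factors are allowed, so systems of
lower orders are included. The set $\Omega$ lies in an affine space of
dimension
\[
d=2(m+p+k+l)-5,
\]
and hyperexponential distributions give interior points. For ordinary
queues the dimension is $d=2(m+p)-3$. ``Almost every'' refers to
Lebesgue measure.

\begin{thm}\label{main}
Let $m,p,k,l\geq2$.
\begin{itemize}
\item[(a)] For almost every system in $\Omega$, no other system in
$\Omega$ has the same loss curve.
\item[(b)] For almost every $(n_1,\ldots,n_d)\in(0,\infty)^d$, almost
every system in $\Omega$ has the following property: for all
$n_{d+1}>0$ outside a countable set, no other system in $\Omega$ has
the same values $L(n_1),\ldots,L(n_{d+1})$. On the other hand, at any
$d-1$ given capacities, almost every system shares its values with
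infinitely many others.
\item[(c)] Statement {\rm(a)} also holds for ordinary queues with
$m,p\geq2$.
\end{itemize}
\end{thm}

For example, when all four orders are two, twelve mean losses
determine the eleven parameters.

Theorem \ref{main} rests on a uniqueness theorem under explicit
conditions, in which the orders need not be known. Put
\[
F=Q_AQ_X-P_AP_X,\qquad G=Q_BQ_Y-P_BP_Y,\qquad r=pk,\qquad N=ml+pk,
\]
and let $Z\subset\C^2$ be the set of solutions of $F=G=0$. A system
whose orders $m,p,k,l$ are at least two is called \emph{regular} if
the following conditions hold.
\begin{itemize}
\item[(R1)] $Z$ consists of $N$ points $z_i=(s_i,\theta_i)$,
$0\leq i<N$, where $z_0=(0,0)$, and none of the eight polynomials
vanishes at any of them.
\item[(R2)] The numbers $\theta_1,\ldots,\theta_{N-1}$ are linearly
independent over $\mathbb{Q}$.
\item[(R3)] On polynomials of degree less than $p$ in $s$ and less
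than $k$ in $\theta$, let $e_i$ be evaluation at $z_i$, and let
$e_\infty$ be the coefficient of $s^{p-1}\theta^{k-1}$. Then any $r$
of the functionals $e_0,\ldots,e_{N-1},e_\infty$ are linearly
independent.
\item[(R4)] The matrix of coefficients of $F+G$ has rank at least
three.
\end{itemize}
For an ordinary queue put $R=Q_AQ_B-P_AP_B$, $r=p$ and $N=m+p$, and
let $f_0=\lim_{s\to\infty}s\beta(s)$ be the service time density at
zero. The queue is called \emph{regular} if its orders $m,p$ are at
least two and the following conditions hold.
\begin{itemize}
\item[(O1)] $R$ has $N$ distinct zeros $s_0=0,s_1,\ldots,s_{N-1}$, and
none of them is a zero of $P_AQ_AP_BQ_B$.
\item[(O2)] The numbers $\zeta_i=\beta(s_i)$, $i\geq1$, are
multiplicatively independent.
\item[(O3)] $P_B$ does not divide $(1+(b-a)f_0)P_A-bf_0Q_A$.
\end{itemize}

\begin{thm}\label{reg}
Suppose that the loss curves of two regular systems, not assumed to
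have the same orders, agree on a set of capacities with a finite
accumulation point. Then the systems differ only in the unit of time.
The same is true of two regular ordinary queues whose loss curves
agree for all $n$.
\end{thm}

Almost every system is regular (Lemma \ref{generic}). Critically
loaded systems, which include those of \cite{A97,PRX,A12}, are not,
and Remark \ref{limits} shows that an exceptional set is unavoidable.
Both theorems concern exact expectations; we do not study statistical
error.

The proof starts from a determinant formula for the loss curve (Lemma
\ref{formula}). From it we recover first the exponents $\theta_i$,
then the set $Z$, and finally the eight polynomials.

\section{Proof of the result for regular systems}
\noindent Let $\Pi_{u,v}$ be the space of polynomials of degree at
most $u$ in $s$ and at most $v$ in $\theta$; it is zero if $u$ or $v$
is negative. Put
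\[
\cA=\Pi_{m-1,l-1},\qquad \cB=\Pi_{p-1,k-1}.
\]
The curves $F=0$ and $G=0$ in $\PP^1\times\PP^1$ have bidegrees
$(m,k)$ and $(p,l)$, so their intersection number is $N$. The leading
coefficients of $F,G$ in $s$ are constant multiples of $Q_X,Q_Y$, and
those in $\theta$ are constant multiples of $Q_A,Q_B$. Hence the
curves do not meet at infinity. When the fractions are in lowest
terms, neither curve contains a line $s=\const$ or $\theta=\const$.

Our first lemma collects classical facts: the Euler--Jacobi formula,
Max Noether's theorem, and the resulting Gale duality (see
\cite[Chapter 5]{GH} and \cite{EP}). It holds for complex
coefficients.

\begin{lem}\label{alg}
Suppose that the two curves meet in exactly $N$ points $z_i$, all
finite. Let $J_i\neq0$ be the Jacobian of $(F,G)$ at $z_i$.
\begin{itemize}
\item[(i)] If $f\in\Pi_{m+p-2,k+l-2}$, then $\sum_i f(z_i)/J_i=0$. In
particular, if such an $f$ vanishes at $N-1$ of the points, it
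vanishes at all of them.
\item[(ii)] If $u<m+p$, $v<k+l$ and $f\in\Pi_{u,v}$ vanishes on $Z$,
then $f\in F\,\Pi_{u-m,v-k}+G\,\Pi_{u-p,v-l}$.
\item[(iii)] Evaluation on $Z$ embeds $\cA$ and $\cB$ in $\C^N$. Each
is the annihilator of the other for the bilinear form
$\sum_i g(z_i)h(z_i)/J_i$.
\end{itemize}
\end{lem}

\begin{proof}
In (i), the form $f\,ds\wedge d\theta/(FG)$ has no pole along the
lines at infinity, so the global residue theorem applies. For (ii),
take global sections in the Koszul resolution of the ideal sheaf of
$Z$, twisted by $\mathcal{O}(u,v)$. The obstruction lies in
$H^1(\mathcal{O}(u-m-p,v-k-l))$, which is zero by the K\"unneth
formula because both degrees are negative. Finally, (ii) gives the
embeddings in (iii), and (i) gives orthogonality. The dimensions of
$\cA$ and $\cB$ add up to $N$.
\end{proof}

The next lemma applies to both models and does not need regularity.

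\begin{lem}\label{analytic}
Fix $n$. The number of arrivals and service completions in a busy
period has a finite mean. Near each point of $\Omega$, $L(n)$ is the
restriction of a holomorphic function of the coefficients.
\end{lem}

\begin{proof}
Let the coefficients range over a small complex neighbourhood of the
given point. The inverse transforms depend holomorphically on them,
obey a common exponentially decreasing bound, and are close in $L^1$
to the original densities. Consider the auxiliary system whose
densities are the normalized absolute values of these functions.

In this system the probability of at least $i$ services in a busy
period is at most $C\gamma^i$, with $C$ and $\gamma<1$ uniform in the
neighbourhood. Indeed, for real masses any service with $Y_i>n$ ends
the busy period. For an ordinary queue, condition at the start of a
service on the past and on the next arrival epoch. With probability
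bounded away from zero, the following interarrival time exceeds the
sum of the next $n+1$ service times, and then the busy period ends
within these services.

Let $O_{ij}$ be the mass lost by the $j$th arrival after time zero if
it occurs during the $i$th service of the busy period, and let
$O_{ij}=0$ otherwise. The event that it occurs then is independent of
its mass, and has probability at most
\[
\min\bigl\{C\gamma^i,\ (\E e^{\varepsilon\chi_1})^i
(\E e^{-\varepsilon\tau_1})^j\bigr\}.
\]
For small $\varepsilon>0$, the geometric mean of these bounds is at
most $C\gamma_1^{i+j}$ with a uniform $\gamma_1<1$. This proves the
first assertion. The variable $O_{ij}$ depends on at most $2(i+j)$ of
the control variables, and the normalizing constants are as close to 1
as we please. Hence the integrals of the $O_{ij}$ against the complex
densities form a uniformly convergent series of holomorphic functions.
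Adding the term for the first batch gives the required extension.
\end{proof}

For a regular system define
\begin{equation}\label{weights}
c_i=\frac{P_AQ_Y}{P_BQ_X}(z_i),\qquad v_i=\frac{\theta_ic_i}{J_i},
\qquad u_i=e^{-\theta_in}.
\end{equation}
For a regular ordinary queue put $z_i=s_i$, and define $\cA$, $\cB$,
$e_i$ and $e_\infty$ as above with $k=l=1$. Condition (R3) then holds
by Vandermonde's formula. Let $J_i$ be the derivative of $R$ at $s_i$,
and define
\begin{equation}\label{weights2}
c_i=\frac{P_A}{P_B}(s_i),\qquad v_i=\frac{(1-\zeta_i)c_i}{J_i},
\qquad u_i=\zeta_i^n.
\end{equation}
In both cases $v_0=0$, and $v_i\neq0$ for $i\geq1$.

We write the $e_i$ as vectors in $\C^r$, using the monomial basis of
$\cB$. For $S\subset\{1,\ldots,N-1\}$, put $u_S=\prod_{i\in S}u_i$,
and define $v_S$ similarly. Square brackets denote the determinant of
the vectors $e_i$ with the listed indices.

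\begin{lem}\label{formula}
For a regular system, ordinary or not, $D(n)L(n)=K(n)$, where
\begin{equation}\label{DK}
D=\sum_{|S|=r}[S]^2v_Su_S,\qquad
K=C\sum_{|S|=r-1}[0,S]\,[\infty,S]\,v_Su_S,
\end{equation}
and $C\neq0$ does not depend on $n$.
\end{lem}

\begin{proof}
We use the method of roots, in two variables. Number the arrivals and
completions of the busy period by $j=0,\ldots,\nu$. Let $x_j$ be the
content just before event $j$. Let $\delta_j$ be the residual service
time if this event is an arrival, and minus the residual interarrival
time if it is a completion. Thus $(\delta_0,x_0)=(\chi_1,0)$. An
arrival and a completion change $(\delta,x)$ to
\[
(\delta-\tau,\ \min(x+X,n))\quad\text{and}\quad(\delta+\chi,\ x-Y)
\]
respectively, with fresh control variables. Applied to the last event,
this rule gives $(\delta_{\nu+1},x_{\nu+1})=(\chi-I,-W)$. Here $I$ is
the idle time and $W$ is the unused part of the last service mass.

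For imaginary $s,\theta$, put $\phi_j=e^{-s\delta_j-\theta x_j}$. Let
$\Phi_A$ and $\Phi_B$ be the expected sums of $\phi_j$ over arrivals
and over completions. With $O_j$ the mass lost at event $j$, put
\[
\Phi_0=\E e^{sI+\theta W},\qquad
\Phi_L=\E\sum_{j=0}^{\nu}e^{-s\delta_j}(1-e^{-\theta O_j}).
\]
At an arrival with loss $O$ we have
$e^{-\theta\min(x+X,n)}=e^{-\theta(x+X)}+e^{-\theta n}(1-e^{-\theta O})$.
Since $\E\nu<\infty$, summing the expected increments of $\phi_j$
gives
\begin{equation}\label{balance}
\beta(\Phi_0-1)=(\alpha\xi-1)\Phi_A+(\beta\eta-1)\Phi_B
+\alpha e^{-\theta n}\Phi_L .
\end{equation}

The translates of a density with transform $P/Q$ all satisfy the same
linear differential equation. So its conditional excess over any level
has a transform $\widetilde P/Q$ with $\deg\widetilde P<\deg Q$. The
coefficients of $\widetilde P$ are bounded uniformly in the level,
since these excess densities have norm one in a finite-dimensional
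subspace of $L^1$. Given the history up to an event, the residual time
has such an excess distribution and is independent of the mass
involved in the event. It follows that $Q_B\Phi_A$ and $Q_A\Phi_B$
extend to entire functions. For real masses it also follows that
\[
\Phi_0=\frac{g_n}{Q_AQ_Y},\qquad \Phi_L=\frac{\theta h_n}{Q_BQ_X},
\qquad g_n\in\cA,\quad h_n\in\cB,\quad h_n(0,0)=L(n).
\]
Thus \eqref{balance} continues meromorphically to $\C^2$, and at $z_i$
it becomes
\[
g_n(z_i)-(Q_AQ_Y)(z_i)=\theta_ic_iu_ih_n(z_i).
\]
Multiply by $h(z_i)/J_i$, where $h\in\cB$, and sum over $i$. By Lemma
\ref{alg}(iii),
\begin{equation}\label{gram}
\sum_{i\geq1}v_iu_ih_n(z_i)h(z_i)
=-\sum_{i\geq0}\frac{(Q_AQ_Yh)(z_i)}{J_i}.
\end{equation}

The right side vanishes for every monomial $h\in\cB$ other than
$s^{p-1}\theta^{k-1}$. For $h\in\Pi_{p-2,k-2}$ this is Lemma
\ref{alg}(i). For $h=s^{p-1}\theta^j$ with $j<k-1$, first subtract a
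constant multiple of $s^{m-1}\theta^jG$ from $Q_AQ_Yh$ to lower its
degree in $s$. For $h=s^j\theta^{k-1}$ with $j<p-1$, subtract a
constant multiple of $s^j\theta^{l-1}F$. So the right side of
\eqref{gram} is $Ce_\infty(h)$ for a constant $C$. In matrix form,
\begin{equation}\label{matrix}
Hh_n=Ce_\infty,\qquad L(n)=e_0^{\top}h_n,\qquad
H=\sum_{i\geq1}v_iu_i\,e_ie_i^{\top}.
\end{equation}

For an ordinary queue, $\xi=1/\eta=e^{-\theta}$, $\Phi_0=g_n/Q_A$ and
$\Phi_L=(1-e^{-\theta})h_n/Q_B$. Putting $s=s_i$ and
$e^{-\theta}=\zeta_i$ in \eqref{balance} gives
$(g_n-Q_A)(s_i)=(1-\zeta_i)c_iu_ih_n(s_i)$. By Lagrange interpolation,
if $\deg f<N$ then $\sum_if(s_i)/J_i$ is a fixed multiple of the
coefficient of $s^{N-1}$ in $f$. So \eqref{matrix} holds here too.

From \eqref{matrix}, $L(n)\det H=Ce_0^{\top}(\adj H)e_\infty$. The
Cauchy--Binet formula turns this into \eqref{DK}. Finally $L(n)>0$,
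and $D$ is not identically zero by regularity, so $C\neq0$.
\end{proof}

From now on in this section, a prime marks an object that belongs to
the second system in Theorem \ref{reg}; it never denotes a derivative.
In the next lemma we treat exponential sums as polynomials, following
Ritt \cite{Ritt}. The step in which vectors are recovered from their
squared minors is known; compare \cite[Section 4]{DFRS}.

\begin{lem}\label{config}
Under the assumptions of Theorem \ref{reg}, $N'=N$ and $r'=r$. After
renumbering, $\theta_i'=\theta_i$ (for ordinary queues,
$\zeta_i'=\zeta_i$). There is a linear bijection $T:\cB'\to\cB$ such
that
\begin{equation}\label{T}
h(z_i')=w_i\,(Th)(z_i),\qquad w_i^2=v_i/v_i'\qquad(h\in\cB',\ i\geq1).
\end{equation}
Moreover, $e_0'$ and $e_\infty'$ are proportional to $e_0\circ T$ and
$e_\infty\circ T$, in one order or the other.
\end{lem}

\begin{proof}
Note that $2\leq r\leq N-2$. Regard $D$ and $K$ as polynomials in
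$u_1,\ldots,u_{N-1}$. By (R3), all coefficients displayed in
\eqref{DK} are nonzero. The polynomial $D$ is irreducible. Indeed, two
nonconstant factors would be homogeneous and would involve disjoint
sets of variables. Every $r$-element set would then meet the first of
these sets in the same number of elements, which is impossible. Since
$\deg K<\deg D$, the polynomials $D$ and $K$ are coprime.

Consider first real masses. The entire function $KD'-K'D$ of $n$ is
identically zero. Let $\Gamma$ be the free abelian group generated by
the exponential functions $u_i,u_i'$, and let $\Gamma_0$ be the
subgroup generated by the $u_i$. Distinct exponentials are linearly
independent, so $KD'=K'D$ in the group ring $\C[\Gamma]$. By (R2),
$\C[\Gamma_0]$ is the Laurent polynomial ring in the $u_i$. Splitting
the identity along the cosets of $\Gamma_0$, and using coprimality, we
see that $D$ divides $D'$. By symmetry $D'$ divides $D$. Therefore
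\begin{equation}\label{unit}
(D',K')=c\,\gamma\cdot(D,K)\qquad\text{for some }c\neq0,\
\gamma\in\Gamma.
\end{equation}

Now count the pairs $(S,S_1)$ with $|S|=r$ and $|S_1|=r-1$ that give
the same quotient $u_S/u_{S_1}$. The quotient determines
$S\setminus S_1$ and $S_1\setminus S$. If these have $j+1$ and $j$
elements, the number of pairs is $\binom{N-2-2j}{r-1-j}$. This is
largest exactly when $j=0$. So the $u_i$ are precisely the most
frequent quotients, and \eqref{unit} gives $\{u_i'\}=\{u_i\}$ and
$N'=N$. The ratio of the numbers of terms in $D$ and $K$ is
$(N-r)/r$, so $r'=r$. Then $D$ and $D'$ involve the same finite subset
of $\Gamma$, which forces $\gamma=1$.

For ordinary queues, choose $t\geq1$ such that the numbers $\zeta_i^t$
and $(\zeta_i')^t$ generate a torsion-free group. Apply the same
argument to capacities divisible by $t$. It gives $(D',K')=c(D,K)$ as
polynomials, and $\zeta_i'=\varepsilon_i\zeta_i$ with
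$\varepsilon_i^t=1$. By (O2), the capacities $n\equiv1\pmod t$ then
give the polynomial identity
$K(u)D(\varepsilon u)=K(\varepsilon u)D(u)$. By coprimality, all
products of $r$ or of $r-1$ of the $\varepsilon_i$ with distinct
indices are equal. Hence every $\varepsilon_i$ is 1.

In both cases put $f_i=\sqrt{v_i}\,e_i$, and write
$f_j=\sum_{i=1}^rx_{ij}f_i$ for $j>r$. All $x_{ij}$ are nonzero. Since
$D'=cD$, the matrices $(x_{ij})$ and $(x_{ij}')$ have the same squared
entries and the same squared $2\times2$ minors. Choose the signs of
the $\sqrt{v_i'}$ so that their first rows and their first columns
agree. The squared minors that contain the corner entry then show that
all entries agree. So there is a bijection $T$ with $f_i'=f_i\circ T$
for all $i\geq1$, which is \eqref{T}.

Identify $\cB'$ with $\cB$ by $T$, so that $H'=H$. Then $K/D=K'/D'$
reads
\[
Ce_0^{\top}(\adj H)e_\infty=C'(e_0')^{\top}(\adj H)e_\infty'.
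\]
We have $\adj H=\sum_{|S|=r-1}u_Sh_Sh_S^{\top}$, where $h_S\neq0$ is
annihilated by the $f_i$, $i\in S$. So the quadratic forms
$Ce_0(h)e_\infty(h)$ and $C'e_0'(h)e_\infty'(h)$ agree at every $h_S$.
Take coordinates proportional to $f_1,\ldots,f_r$ whose sum is
$f_{r+1}$. For $S\subset\{1,\ldots,r+1\}$, the $h_S$ are then
multiples of the unit vectors and of their differences. A quadratic
form is determined by its values at these vectors. So the two forms
coincide, and their linear factors are proportional.
\end{proof}

\begin{lem}\label{moebius}
{\rm(i)} Let $\mu\geq2$, and suppose that a projective transformation
takes $(1:s_i:\cdots:s_i^{\mu-1})$ to
$(1:s_i':\cdots:(s_i')^{\mu-1})$ for all $i$. If the points
$s_i\in\PP^1$ take at least $\mu+2$ values, then $s_i'=\varphi(s_i)$
for a M\"obius map $\varphi$.

{\rm(ii)} In Lemma \ref{config}, suppose that $\cB'=\cB$ as spaces of
polynomials, and that $s_i'=\varphi(s_i)$ for $i\geq1$, where
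$\varphi(s)=(\kappa_1s+\kappa_2)/(\kappa_3s+\kappa_4)$. Then
\[
Th=\const\cdot(\kappa_3s+\kappa_4)^{p-1}h(\varphi(s),\theta),\qquad
v_i'=\const\cdot(\kappa_3s_i+\kappa_4)^{2p-2}v_i.
\]
\end{lem}

\begin{proof}
Exactly one rational normal curve passes through $\mu+2$ points in
general position in $\PP^{\mu-1}$ \cite[Theorem 1.18]{Harris}. So the
transformation in (i) restricts to an automorphism of this curve,
which is a M\"obius map of its parameter. In (ii), both $T$ and the
displayed substitution pull each $e_i$, $i\geq1$, back to a multiple
of $e_i'$. There are at least $r+1$ of these functionals, and they are
in general position. So the two maps are proportional, and \eqref{T}
gives the formula for $v_i'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reg} for real masses]
\emph{Step 1: the functionals $e_0$ and $e_\infty$ are not
interchanged.} Take $h=s^{p'-1}\theta^{k'-2}$. By \eqref{T}, the
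polynomial $T(\theta h)-\theta\,Th\in\Pi_{p-1,k}$ vanishes at
$z_1,\ldots,z_{N-1}$. Since $l\geq2$, it vanishes at $z_0$ by Lemma
\ref{alg}(i). Thus $e_0(T(\theta h))=0$, whereas
$e_\infty'(\theta h)=1$. It follows that $e_\infty'$ is proportional
to $e_\infty\circ T$, and $e_0'$ to $e_0\circ T$.

Consequently, as subspaces of $\C^N$, $\cB'$ is obtained from $\cB$ by
multiplying the coordinates by nonzero numbers. By Lemma
\ref{alg}(iii), the same is true of $\cA'$ and $\cA$.

\emph{Step 2: recovery of $Z$ and of the orders.} For a subspace
$\mathcal V\subset\C^N$, put
\[
\mathcal V^{(j)}=\{f\in\mathcal V:\
\theta f,\ldots,\theta^jf\in\mathcal V\},
\]
where $\theta$ multiplies the $i$th coordinate by $\theta_i$. This
operation commutes with rescaling the coordinates.

Suppose that $p\leq m$. By Lemma \ref{alg}(ii), evaluation on $Z$ is
injective on $\Pi_{p-1,k}$. Hence $\cB^{(j)}=\Pi_{p-1,k-1-j}$ for
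$j<k$. In particular, $e_\infty$ vanishes on $\cB^{(1)}$.

Suppose instead that $m<p$. Then evaluation is injective on
$\Pi_{m-1,l}$, and $\cA^{(j)}=\Pi_{m-1,l-1-j}$ for $j<l$. In this case
$e_\infty$ does not vanish on $\cB^{(1)}$, because $\cB^{(1)}$
contains
\[
s^{p-1-m}\,\frac{F(s,\theta)-F(s,0)}{\theta}.
\]

So the two systems fall under the same case. Put $\mu=\min(m,p)$. In
the first case $\mu$ is the codimension of $\cB^{(1)}$ in $\cB$, and
we obtain $(p',k')=(p,k)$. In the second case it is the codimension of
$\cA^{(1)}$ in $\cA$, and we obtain $(m',l')=(m,l)$. The space
$\cB^{(k-1)}$, respectively $\cA^{(l-1)}$, equals $\Pi_{\mu-1,0}$.
Therefore the evaluations of $\Pi_{\mu-1,0}$ on $Z$ and on $Z'$ differ
by a rescaling of coordinates. A line $s=\const$ contains at most
$\min(k,l)$ points of $Z$, so the $s_i$ take at least $m+p\geq\mu+2$
values. By Lemma \ref{moebius}(i), and because $s_0=s_0'=0$,
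\[
s_i'=\varphi(s_i),\qquad \varphi(s)=\frac{\kappa s}{1+\varepsilon s},
\qquad\kappa\neq0.
\]

In the second case, $(1+\varepsilon s)^mF'(\varphi(s),\theta)$ is a
nonzero element of $\Pi_{m,k'}$ that vanishes on $Z$. Lemma
\ref{alg}(ii) rules out $k'<k$, and by symmetry $k'=k$. Thus
$(p',k')=(p,k)$ in both cases.

Apply Lemma \ref{moebius}(ii) to $h=\theta^{k-1}$. We have
$e_\infty'(h)=0$, whereas $e_\infty(Th)$ is a nonzero constant times
$\varepsilon^{p-1}$. Hence $\varepsilon=0$. Replace $s$ by $\kappa s$
in all polynomials of the second system. This multiplies the $J_i'$ by
a constant, and now
\begin{equation}\label{sameZ}
Z'=Z,\qquad v_i'=\const\cdot v_i.
\end{equation}

The polynomial $F'$ is not proportional to $G$, nor $G'$ to $F$, since
their leading coefficients in $s$ have their zeros in opposite
half-planes. This settles the remaining orders in the first case.
Indeed, if $p\leq m$ and $l'<l$, then by Lemma \ref{alg}(ii) $G'$ is
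$F$ times a polynomial in $\theta$. That polynomial is constant,
because the curve $G'=0$ contains no line $\theta=\const$. This is a
contradiction. By symmetry $l'=l$, and hence $m'=m$.

\emph{Step 3: recovery of one curve.} By Lemma \ref{alg}(ii),
\[
F'=f_{11}F+f_{12}G,\qquad G'=f_{21}F+f_{22}G,
\]
where $f_{11},f_{22}$ are constants, $f_{12}\in\Pi_{m-p,k-l}$ and
$f_{21}\in\Pi_{p-m,l-k}$. We claim that $f_{12}=0$ or $f_{21}=0$. This
is clear unless $(m,k)=(p,l)$. In that case, if both were nonzero,
then $F,G,F',G'$ would be four pairwise non-proportional members of
the pencil $t_1F+t_2G$, each with a coefficient matrix of rank at most
two. But by (R4) some $3\times3$ minor of the pencil is a nonzero
cubic form in $(t_1,t_2)$, so there are at most three such members.
This proves the claim.

It follows that $J_i'=f_{11}f_{22}J_i$. By \eqref{weights} and
\eqref{sameZ}, there is a constant $\gamma$ with $c_i'=\gamma c_i$ for
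all $i\geq1$.

\emph{Step 4: recovery of the polynomials.} Interchanging $(A,X)$ with
$(B,Y)$ interchanges $F$ with $G$ and replaces $c_i$ by $1/c_i$. The
argument below is symmetric under this change, so we may assume that
$F'$ is proportional to $F$. Comparing leading coefficients and using
the normalization at zero, we get $Q_A'=Q_A$ and $Q_X'=Q_X$, and then
$P_A'=P_A$ and $P_X'=P_X$.

The polynomial
\[
E_1=Q_Y'P_B-\gamma Q_YP_B'\in\Pi_{p-1,l}
\]
therefore vanishes at $z_1,\ldots,z_{N-1}$. Since $k\geq2$, it
vanishes at $z_0$ too, and so $\gamma=1$. On $Z$ we have
$Q_Y/P_B=P_Y/Q_B$ for both systems. Hence
\[
E_2=P_Y'Q_B-P_YQ_B'\in\Pi_{p,l-1}
\]
also vanishes on $Z$. By Lemma \ref{alg}(ii), $E_1$ and $E_2$ are
multiples of $F$.

Let $\theta_*$ be a zero of $Q_Y$. Since $Q_X(\theta_*)\neq0$, there
is a finite $s_*$ with $F(s_*,\theta_*)=0$. We have $P_B(s_*)\neq0$,
since otherwise $(s_*,\theta_*)$ would belong to $Z$, contrary to
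(R1). Restrict $E_1=0$ to a branch of the curve $F=0$ through this
point. As $\theta$ is not constant on the branch, $\theta_*$ is a zero
of $Q_Y'$ of at least the same multiplicity as for $Q_Y$. Thus
$Q_Y'=Q_Y$. The same argument with $E_2$ and the zeros of $Q_B$ gives
$Q_B'=Q_B$. The vanishing of $E_1$ and $E_2$ on the curve now gives
$P_B'=P_B$ and $P_Y'=P_Y$.

In the original variables we have shown that $\xi'=\xi$, $\eta'=\eta$,
$\alpha'(\kappa s)=\alpha(s)$ and $\beta'(\kappa s)=\beta(s)$.
Differentiation at zero gives $\kappa=a/a'>0$. So $\kappa$ is a change
of the unit of time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reg} for ordinary queues]
Lemma \ref{config} gives $p'=p$ and $m'=m$. The functionals
$e_0,\ldots,e_{N-1},e_\infty$ define $N+1\geq p+3$ points of the
rational normal curve. By Lemma \ref{moebius}(i), $s_i'=\varphi(s_i)$
for $i\geq1$, where $\varphi$ preserves the set $\{0,\infty\}$. So
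$\varphi(s)$ is $\kappa s$ or $\kappa/s$.

Suppose first that $\varphi(s)=\kappa/s$. Writing $J_i'$ as a product
of differences of zeros, we get $J_i'=\const\cdot s_i^{1-N}J_i$ for
$i\geq1$. Lemma \ref{moebius}(ii) and \eqref{weights2} then give
$c_i'=\const\cdot s_i^{p-m-1}c_i$. Introduce the monic polynomials
\[
P_A^*=s^{m-1}P_A'(\kappa/s),\qquad Q_A^*=s^mQ_A'(\kappa/s),\qquad
P_B^*=s^{p-1}P_B'(\kappa/s).
\]
Since also $\alpha'(s_i')=1/\zeta_i=\alpha(s_i)$, there is a constant
$\gamma$ such that $sP_A^*/P_A=Q_A^*/Q_A=\gamma P_B^*/P_B$ at
$s_1,\ldots,s_{N-1}$. By counting degrees,
\begin{equation}\label{swap}
sP_A^*P_B-\gamma P_AP_B^*=t_1R/s,\qquad
Q_A^*P_B-\gamma Q_AP_B^*=t_2R/s
\end{equation}
for some constants $t_1,t_2$. If $q$ is the leading coefficient of
$Q_A$, the first identity gives $qt_1=f_0$. Eliminating $P_B^*$ from
\eqref{swap}, we find
\[
sP_B(P_AQ_A^*-sP_A^*Q_A)=R\,(t_2P_A-t_1Q_A).
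\]
By (O1), $U=(t_2P_A-t_1Q_A)/P_B$ is a polynomial. Substituting the
definition of $R$, we obtain
\[
\frac{sQ_A^*+P_BU}{Q_A}=\frac{s^2P_A^*+Q_BU}{P_A}.
\]
Since $P_A$ and $Q_A$ are coprime, this function is a polynomial. The
left side shows that it is linear with slope $1/q$. The right side is
$(t_2-t_1/\alpha)/\beta+O(s^2)$ near zero, so the slope also equals
$t_1a+(t_2-t_1)b$. Therefore $qbt_2=1+(b-a)f_0$, and
\[
qb\,P_BU=(1+(b-a)f_0)P_A-bf_0Q_A.
\]
This contradicts (O3).

So $\varphi(s)=\kappa s$. Replace $s$ by $\kappa s$ in the second
system. Then $R'$ is proportional to $R$, and Lemma
\ref{moebius}(ii) gives $c_i'=\gamma c_i$ for $i\geq1$. Also
$\alpha'=\alpha$ and $\beta'=\beta$ at all $N$ points $s_i$. Assume
that $p\leq m$; the other case is symmetric. The polynomial
$P_BQ_B'-P_B'Q_B$ has degree less than $N$, so it is zero. Thus
$\beta'=\beta$ and $P_B'=P_B$. Next, $P_A'=\gamma P_A$ at $N-1\geq m$
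points, hence identically, and $\gamma=1$. Finally $Q_A'=Q_A$ at $N>m$
points, hence identically. As before, $\kappa=a/a'>0$.
\end{proof}

\section{Proof of the main result}
\noindent We use the uniform position theorem in the following form
\cite[Chapter III, \S1]{ACGH}. Let an irreducible complex projective
curve, possibly singular, have degree $N$ and span a projective space
of dimension at least two. Then the monodromy group of the $N$ points
of a general hyperplane section is the full symmetric group. In
particular, an analytic relation that holds identically for one
numbering of these points holds for every numbering.

\begin{lem}\label{generic}
In both models, under the assumptions of Theorem \ref{main}, almost
every point of $\Omega$ is regular and is an interior point of
$\Omega$.
\end{lem}

\begin{proof}
Both properties are unchanged by rescaling time, so we may drop the
condition $a=1$.

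Consider first real masses, and allow the coefficients to be complex.
The conditions that the orders are exactly $m,p,k,l$ and that (R1)
holds define a Zariski open set. We show below that it is nonempty. It
is connected, and on it the points $z_i$ are locally holomorphic.
Taking products over all numberings, we can express (R2)--(R4) through
the nonvanishing of countably many holomorphic functions. A nonzero
holomorphic function vanishes only on a null set of real points. So it
suffices to show that none of the excluded relations holds
identically.

For (R4), take all numerators equal to 1, and choose the denominators
so that each of the triples $1,Q_A,Q_B$ and $1,Q_X,Q_Y$ is linearly
independent. Then $F+G=Q_AQ_X+Q_BQ_Y-2$ has rank three.

For the other conditions we may drop the normalization at zero.
Indeed, we can restore it by translating any point $z_0$ of $Z$ to the
origin and dividing each polynomial by its value there. This preserves
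(R1) and (R3), and replaces $\theta_i$ by $\theta_i-\theta_0$.

Fix $P_X,Q_X,P_Y,Q_Y$ of degrees $k-1,k,l-1,l$, with all their zeros
simple and distinct. Fix also coprime $P_A,Q_A$ of degrees $m-1,m$.
The curve $F=0$ is given by $1/\alpha(s)=\xi(\theta)$. Neither $0$ nor
$\infty$ is a critical value of $\xi$. After multiplying $P_A$ by a
suitable constant, $1/\alpha$ and $\xi$ therefore have no common
critical value. The curve is then smooth in $\PP^1\times\PP^1$. Since
both its degrees are positive, it is connected, and hence irreducible.

Now let $P_B$ and $Q_B$ vary. The polynomials $G$ form a linear system
of degree $N$ on this curve, spanned by $s^jQ_Y$ $(j\leq p)$ and
$s^jP_Y$ $(j<p)$. It has no base points, because $Q_Y$ has no zero in
common with $P_Y$ or $Q_X$. The field generated by ratios of its
members contains $s$ and $\eta(\theta)$, and so also
$\xi(\theta)=1/\alpha(s)$. The only common zero of $\xi$ and $\eta$ is
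a simple zero at infinity. By L\"uroth's theorem they generate
$\C(\theta)$. Thus the linear system maps the curve birationally onto
its image, and the uniform position theorem applies.

A general $G$ has $N$ distinct zeros on the curve. They avoid the
points at infinity and the zeros of the six fixed polynomials. At such
a point $P_B$ and $Q_B$ could only vanish together, and in general
they are coprime. This gives (R1).

If some $r$ of the $e_i$ were identically dependent, then every $r$ of
them would be. This is impossible, since by Lemma \ref{alg}(iii) the
$e_i$ span the dual of $\cB$. The same argument applies to $e_\infty$
and $r-1$ of the $e_i$, because $e_\infty$ can be completed to a basis
from this spanning set. This gives (R3).

Suppose that $\sum_{i\geq0}t_i\theta_i=0$ identically, where the
integers $t_i$ have sum zero and are not all zero. Choose $i,j$ with
$t_i\neq t_j$. Transposing $z_i$ and $z_j$ gives $\theta_i=\theta_j$,
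and then all $\theta_i$ are equal. But a line $\theta=\const$ meets
the curve in at most $m<N$ points. This gives (R2).

For ordinary queues, fix coprime $P_A,Q_A$ and let $P_B,Q_B$ vary. The
polynomials $R$ form a linear system without base points on $\PP^1$,
and $s$ is a ratio of two of its members. So the uniform position
theorem applies again, and (O1) follows as above. Normalization at
$s_0$ gives $\zeta_i=\alpha(s_0)/\alpha(s_i)$. Suppose that
$\prod_i\alpha(s_i)^{t_i}=1$ identically, with $t_i$ as before. A
transposition shows that some ratio $\alpha(s_i)/\alpha(s_j)$ is
constant. This constant is then the same for all ordered pairs, so it
equals its own square and is 1. But $\alpha$ takes each value at most
$m<N$ times. This gives (O2). For (O3), take $f_0\neq0$, so that $P_B$
has a zero, which is different from 0. Varying the leading coefficient
of $Q_A$ leaves $a,b,f_0$ fixed and changes the value of the
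polynomial in (O3) at that zero.

It remains to consider interior points, for one distribution at a
time. For almost every real denominator $Q$, the zeros are simple and
only conjugate zeros share a real part. For such $Q$, the numerators
that give probability densities form a convex set, whose boundary is
null. Let $P$ be interior to this set, with density $f$. Near $P$ the
most slowly decaying term can be given a nonzero coefficient, so that
term does not oscillate. Let $f_1$ be the exponential density with the
same rate. Then $f+\varepsilon(f-f_1)\geq0$ for some $\varepsilon>0$.
So $f$ is positive on $[0,\infty)$, and its slowest term has a
positive coefficient. These properties persist under small changes of
$P$ and $Q$. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{generic}, almost all of $\Omega$ is covered by countably
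many open balls $\mathcal U\subset\Omega$ with regular centres. We
take them so small that (R1), or (O1), holds throughout and the $z_i$
are analytic. It suffices to prove the assertions for almost every
point of one ball.

For ordinary queues let $\mathcal N$ be the set of positive integers.
For real masses let it be the set of positive rationals $n$ for which
$D(n)\neq0$ at the centre of $\mathcal U$. By Lemma \ref{analytic},
the functions $L(n)$, $n\in\mathcal N$, are real analytic on
$\mathcal U$. Let $j$ be the largest dimension of the span of their
gradients at a point of $\mathcal U$.

We claim that $j=d$. Otherwise, near a point where the dimension is
$j$, take $j$ of these functions as the first $j$ local coordinates.
All $L(n)$, $n\in\mathcal N$, are then independent of the last
coordinate. By Fubini's theorem, some segment in that direction
contains two regular points. This contradicts Theorem \ref{reg}, since
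both have $a=1$.

Hence there are capacities $n_1,\ldots,n_d$ for which the Jacobian of
\[
\Psi=(L(n_1),\ldots,L(n_d)):\Omega\to\mathbb{R}^d
\]
is nonzero at some point of $\mathcal U$, and therefore almost
everywhere in $\mathcal U$. For real masses, almost every choice of
capacities has this property. To see this, fix a point of $\mathcal U$
at which the Jacobian just found and the numbers $D(n_i)$ are all
nonzero. The identity $DL=K$ extends by continuity to all of
$\mathcal U$. So, outside a null set of capacities, the Jacobian at
this point equals a meromorphic function of $(n_1,\ldots,n_d)$, and
this function is not identically zero.

Fix any capacities with this property. Let $\mathcal E$ consist of all
points of $\Omega$ that are not regular, are not interior, or are
critical points of $\Psi$. The first two kinds form a null set by
Lemma \ref{generic}, and $\Psi$ is locally Lipschitz on $\Omega$ by
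Lemma \ref{analytic}. Together with Sard's theorem, this shows that
$\Psi(\mathcal E)$ is null. Since $\Psi$ is a local diffeomorphism at
almost every point of $\mathcal U$, we have
$\Psi(\omega)\notin\Psi(\mathcal E)$ for almost every
$\omega\in\mathcal U$.

For such $\omega$, every point of $\Omega$ with the same value of
$\Psi$ is regular and is isolated in this fibre. In particular, the
fibre is countable. By Theorem \ref{reg}, no other point of it has the
loss curve of $\omega$. This proves (a) and (c). For real masses, the
same theorem shows that the curve of each other point of the fibre
meets that of $\omega$ at only countably many capacities. Any
$n_{d+1}$ outside the union of these countable sets distinguishes
$\omega$ from all of them.

Finally, the map given by $d-1$ capacities has constant rank, less
than $d$, near almost every point of $\mathcal U$. Its fibres there
have positive dimension. This completes the proof of (b).
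\end{proof}

\begin{rem}\label{limits}
The words ``almost every'' cannot be omitted. Suppose that
$\E X_1/a=\E Y_1/b$. Wald's identities for time and for mass, used as
in \cite{Wolff,A12}, give
\[
L(n)=\frac{\E X_1}{a}\,\E I+\E W.
\]
With Poisson arrivals and exponential service masses, this equals
$\E X_1+\E Y_1$ for every $n$, whatever the shapes of the other two
distributions. For ordinary queues the corresponding example is the
critically loaded $M/GI/1/n$ queue.
\end{rem}

\begin{rem}
Some restriction on the competing distributions is also necessary.
Suppose that the interarrival times are of phase type. Uniformize
their phase process by a Poisson clock, and measure all interarrival
and service times by the number of ticks they contain. This gives two
independent sequences of independent identically distributed
nonnegative integers. If ties are resolved in favour of arrivals, the
order of all events is unchanged. So this discrete-time system has
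exactly the same loss curve as the original one.
\end{rem}

\end{document}
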